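# Accelerated coordinate descent over networks with arbitrary linear constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block coordinate descent for a smooth, non-separable convex function whose $b$ blocks lie on the nodes of a graph $G$ and are coupled by $m$ linear constraints. Reddi, Hefny, Downey, Dubey and Sra proved an $O(1/k)$ rate for $k$ updates along edges. Their bound needs every block of the constraint matrix to have full row rank. Like its accelerated successors, it degrades with the conditioning of that matrix and with the spectral gap of $G$. We give a feasible method with rate $O(m^2\Phi(G)^2\log^3 b/k^2)$ for **every** constraint matrix, where $\Phi(G)$ is a packing parameter of the graph. We also prove dimension-free lower bounds. Up to logarithms, they determine the complexity (i) on every graph when $m$ is bounded, and (ii) on the square grid for every $m\le b/2$. For a sum constraint on the grid, the method needs fewer edge updates, by a factor of order $\sqrt b/\log^{3/2}b$ in the worst case, than any method that samples edges uniformly.

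## 1 INTRODUCTION

Randomized coordinate descent (CD) is attractive because its step sizes depend only on the smoothness of individual blocks. Without coupling constraints, its accelerated versions are well understood [6, 7, 8]. Less is known about the problem

$$\min_x\ f(x)\qquad\text{s.t.}\qquad Ax=\sum_{i=1}^b A_ix_i=0,\tag{1}$$

where $f$ is convex and blockwise $L$-smooth, and $A$ has $m$ rows. Here a block can usually move only if others compensate, and a communication graph $G$ specifies which blocks can do so directly.

Building on Necoara, Nesterov and Glineur [2], Reddi et al. [1] analyzed the method that samples an edge and makes a feasible gradient step on its endpoints. Their main result is the following.

**Theorem 1 ([1], smooth case).** *Suppose every $A_i$ has full row rank, and change variables so that the constraint is a sum constraint. Pair descent with edge probabilities $p$ satisfies $\mathbb E f(x^k)-f^*\le 2\mathcal R^2/k$. Here $\mathcal R$ is the radius of the initial sublevel set in a norm dual to that of the weighted Laplacian, with weights scaled by the smoothness constant.*

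Let $\lambda_p$ be the second smallest eigenvalue of $\sum_{\{i,j\}}p_{ij}(e_i-e_j)(e_i-e_j)^\top$. For a sum constraint and Euclidean radius $R$, the bound can be of order $LR^2/(\lambda_pk)$. For general $A$, the change of variables also divides the smoothness constants by $\sigma_{\min}^2(A_i)$.

Necoara and Takáč [4] later obtained an $O(1/k^2)$ rate for general random sketches. Their constant depends on an expected projection matrix, and hence on $A$. For separable problems on sufficiently regular graphs, Hendrikx, Bach and Massoulié [5] showed that acceleration reduces the graph factor from $1/\lambda_p$ to $\sqrt{b/\lambda_p}$. On a grid this is $b^{3/2}$, which accelerated projected gradient descent along a spanning tree also achieves.

We show that neither the conditioning of $A$ nor the spectral gap governs the problem. Let $D$ be the diameter of $G$, and define

$$\Phi(G)=\max\ r\sum_h\sqrt{|S_h|}.\tag{2}$$

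The maximum is over integers $1\le r\le D$ and families of nonempty node sets $S_h$ at pairwise distance at least $r$. A family may consist of one set.

**Contributions.** Put $\varkappa=LR^2/\epsilon$, where $R$ bounds the initial distance to a solution.

- A feasible method reaches expected accuracy $\epsilon$ with $O(m\,\Phi(G)\log^{3/2}b\,\sqrt\varkappa)$ edge updates and partial gradients. No rank or conditioning assumption is made on $A$ (Theorem 4).
- On every connected graph, $\Omega(\Phi(G)\sqrt\varkappa)$ edge updates are necessary, even for randomized methods with free access to full gradients. A second lower bound captures the effect of $m$ (Theorem 6).
- On the grid, uniform edge sampling requires $\Omega(b^{3/2}\sqrt\varkappa)$ updates, whatever the update rule (Theorem 7).

Table 1 compares the bounds on the grid. Complete proofs are in the appendix.

| Method | Sum constraint | Worst $A$ with $m\le b/2$ rows |
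|---|---|---|
| Pair descent [1] | $b^2\varkappa$ | depends on conditioning |
| Accelerated edge sampling [4, 5] | $b^{3/2}\sqrt\varkappa$ | depends on conditioning |
| Accelerated projected gradient | $b^{3/2}\sqrt\varkappa$ | $b^{3/2}\sqrt\varkappa$ |
| **Upper bound here** | $b\log^{3/2}b\,\sqrt\varkappa$ | $\sqrt m\,b\log^{3/2}b\,\sqrt\varkappa$ |
| **Lower bound here** | $b\sqrt\varkappa$ | $\sqrt m\,b\sqrt\varkappa$ |

*Table 1: Edge updates on the $\sqrt b\times\sqrt b$ grid, up to constants.*

**Additional related work.** Necoara and Patrascu [3] treat composite objectives without a communication graph. Primal-dual CD methods [18] allow general $A$ but have infeasible iterates. Decentralized methods for coupled constraints [19] assume a separable objective, and their rates depend on condition numbers.

Several of our tools are borrowed. The accelerated iteration is the non-uniform scheme of [7, 8], applied to a subspace decomposition in the sense of [13]. It can be viewed as sketch descent [4] with specially designed sketches. Narayanan [11] and Tsianos and Rabbat [12] used hierarchies of cluster representatives for averaging on geometric graphs. Our representatives come from spectral sparsification [9, 10].

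The lower bounds use the smoothed maximum of Guzmán and Nemirovski [14], random hidden directions as in [15], and a norm term that neutralizes large queries as in [16]. Forcing a chain of coordinates to cross a network repeatedly is the idea behind the bounds of [17]. What we add is a decomposition whose cost is independent of $A$, its relation to $\Phi(G)$, and the lower-bound constructions for (1).

## 2 PRELIMINARIES

The graph $G=(V,E)$ is connected and has $b\ge2$ nodes. Distances and diameters of node sets are measured in $G$.

We let $A_i\in\mathbb R^{m\times n_i}$ and $x_i\in\mathbb R^{n_i\times d}$, with Frobenius norms and inner products. The case $d=1$ is the usual problem with $m$ scalar constraints. The reduced problem of [1] has a vector sum constraint and additional free variables. After padding the free variables, it is the case $m=1$, $A_i=(1,0,\dots,0)$. Our upper bounds do not depend on $d$.

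Let $U_i$ embed a block in position $i$. As in [1], partial gradients $\nabla_if$ are supplied by an oracle.

**Assumption 1.** The function $f$ is convex and differentiable, and $\|\nabla_if(x+U_iv)-\nabla_if(x)\|\le L\|v\|$ for all $x,i,v$. A feasible $x^0$ is given, and (1) has a solution $x^*$ with $\|x^0-x^*\|\le R$.

**Lemma 2.** *If $\pi$ is a probability vector on $V$ and $v$ vanishes outside its support, then*
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\sum_{i:\pi_i>0}\frac{\|v_i\|^2}{\pi_i}.$$

*Proof.* Write $x+v=\sum_i\pi_i(x+U_iv_i/\pi_i)$. Apply convexity, then the descent lemma in each block. ∎

**Lemma 3 (de Carli Silva, Harvey and Sato [9]).** *Let $B_i$ be finitely many positive semidefinite $q\times q$ matrices with sum $B$, and let $0<\varepsilon<1$. One can compute in polynomial time weights $w_i\ge0$, of which $O(q/\varepsilon^2)$ are nonzero, such that $B\preceq\sum_iw_iB_i\preceq(1+\varepsilon)B$.*

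We now define what counts as an edge update. An **exchange** consists of an edge $\{i,j\}$ and a matrix $\nu\in\mathbb R^{m\times d}$. We identify it with the $b$-tuple that has $\nu$ in position $i$, $-\nu$ in position $j$, and zeros elsewhere. A point $x$ is **reachable** if $(A_i(x_i-x_i^0))_{i\in V}$ is a linear combination of the exchanges made so far. Reachable points are feasible.

An **exchange method** knows $G,A,L,R$. It makes finitely many queries of $f$ and $\nabla f$, all at reachable points, and returns a reachable point $\hat x$. Its decisions may be arbitrary randomized functions of the earlier answers. An iteration of [1], with or without momentum, uses one exchange.

## 3 ALGORITHM

The method groups the nodes into nested clusters and represents each cluster by $O(m)$ of its nodes. Each step moves only representatives. All preparation depends on $G$ and $A$ alone and takes polynomial time.

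### 3.1 Clusters

A **hierarchy** is a binary tree of node sets, called clusters. Its root is $V$, its leaves are the singletons, and each non-leaf is the disjoint union of its two children. Let $H$ be the largest number of clusters containing one node.

The **greedy hierarchy** is built in stages. Put $r_j=4^j$. Let $\mathcal P_0$ be the partition into singletons, each its own center. While $\mathcal P_j\ne\{V\}$, do the following.

1. Scan the parts of $\mathcal P_j$ in order of decreasing size. If a part's center is within $3r_j$ of an earlier leader's center, the part joins that leader's group. Otherwise it leads a new group.
2. Merge each group two sets at a time, recording every union as a cluster. Call $\lfloor\log_2|S|\rfloor$ the class of $S$. First merge sets of equal class for as long as possible. Then, starting from the smallest remaining set, absorb the others in increasing order of size.
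3. The merged groups form $\mathcal P_{j+1}$, and each keeps its leader's center.

### 3.2 Representatives

For a cluster $C$, apply Lemma 3 with $\varepsilon=1/2$ to the matrices $\operatorname{diag}(A_iA_i^\top,1)$, $i\in C$. This gives weights $w^C$, supported on $O(m)$ nodes of $C$, with

$$\sum_iw_i^CA_iA_i^\top\succeq\sum_{i\in C}A_iA_i^\top,\qquad \sum_iw_i^C\le\tfrac32|C|.\tag{3}$$

For a leaf $C=\{i\}$, take $w^C=\pi^C=e_i$. For a cluster with children $C',C''$, let $\pi^C$ be the probability vector proportional to $w^C+w^{C'}+w^{C''}$. Let $S_C$ be the support of $\pi^C$, and define

$$W_C=\{v:\ Av=0,\ v_i=0\text{ for }i\notin S_C\},\qquad \langle v,v'\rangle_C=\sum_{i\in S_C}\frac{\langle v_i,v_i'\rangle}{\pi_i^C}.$$

Fix a tree in $G$ containing $S_C$, and let $\tau_C$ be its number of nodes. By default we use shortest paths from one node of $S_C$, so that $\tau_C\le1+|S_C|\operatorname{diam}C$.

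### 3.3 Accelerated minimization

Given $g=\nabla f(y)$, the direction for cluster $C$ is

$$\lambda=\Big(\sum_i\pi_i^CA_iA_i^\top\Big)^{+}\sum_i\pi_i^CA_ig_i,\qquad v_i=-\pi_i^C\,(g_i-A_i^\top\lambda).\tag{4}$$

Direct substitution gives

$$v\in W_C,\qquad \langle v,v'\rangle_C=-\langle g,v'\rangle\quad\text{for all }v'\in W_C.\tag{5}$$

This step uses at most $\tau_C$ partial gradients and $\tau_C-1$ exchanges. To see the latter, root the tree and exchange across each edge the sum of $A_iv_i$ over the nodes below it. The step can be computed by one summation up the tree and one broadcast of $\lambda$.

Set
$$Q=\sum_C\sqrt{|C|},\qquad p_C=\sqrt{|C|}/Q,\qquad \Lambda=\sum_C\tau_C\sqrt{|C|}.$$

**Algorithm 1** (input: a feasible $x^0$ and a budget $k\ge2b$)

1. Put $N=\lfloor kQ/(2\Lambda)\rfloor$. Draw $C_0,\dots,C_{N-1}$ independently from $(p_C)$. Redraw the whole sequence until $\sum_t\tau_{C_t}\le k$.
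2. Put $z^0=x^0$. For $t=0,\dots,N-1$:
   - set $\theta_t=2/(t+2)$ and $y^t=(1-\theta_t)x^t+\theta_tz^t$;
   - compute $v^t$ from (4) with $C=C_t$ and $y=y^t$;
   - set $x^{t+1}=y^t+v^t/L$ and $z^{t+1}=z^t+p_{C_t}v^t/(\theta_tL)$.
3. Return $\hat x=x^N$.

All iterates lie in $x^0$ plus the span of the directions already used, so this is an exchange method. As in [5], the schedule can be drawn from a shared seed, and the averaging step is local to each node.

## 4 CONVERGENCE ANALYSIS

### 4.1 Upper bounds

**Theorem 4.** *Under Assumption 1, for every $A$ and every hierarchy, Algorithm 1 uses at most $k$ exchanges and $k$ partial gradients, and*
$$\mathbb Ef(\hat x)-f^*\le\frac{96\,H\Lambda^2LR^2}{k^2}.$$
*For the greedy hierarchy there is an absolute constant $c_1$ such that*
$$\mathbb Ef(\hat x)-f^*\le c_1\,\frac{m^2\,\Phi(G)^2\log^3b\;LR^2}{k^2}.$$

*Proof sketch.* The contribution of a cluster to $A(x^*-x^0)$ can be reproduced on its representatives, and (3) bounds the cost independently of $A$. Differences between successive levels split $x^*-x^0$ over the spaces $W_C$. The accelerated CD argument turns this splitting into a rate. The leaders of each stage form a family admissible in (2), which controls $\Lambda$. See Appendix A. ∎

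Rescaling blocks changes only $A$. Hence, with unequal smoothness constants $L_i>0$, the factor $LR^2$ can be replaced by $\sum_iL_i\|x_i^0-x_i^*\|^2$.

**Proposition 5.**

(a) $\max\{b,D\sqrt b\}\le\Phi(G)\le b\sqrt{2D}$.

(b) *If every open ball of radius $r/2$ has at least $\alpha r^2$ nodes for $1\le r\le D$, then $\Phi(G)\le b/\sqrt\alpha$.*

(c) $\Phi(G)\le6\sqrt{b/\lambda_p}$ *for every edge distribution $p$.*

By (b), quadratic ball growth already gives the rate of the clique, up to logarithms. By (c), the parameter $\Phi$ is at most a constant times the accelerated spectral factor, even with optimized edge probabilities. On the grid it is smaller by a factor of order $\sqrt b$.

### 4.2 Lower bounds

Let $\operatorname{st}_m(G)$ be the maximum, over sets of $m$ nodes, of the fewest edges in a tree containing the set. The hard instances below satisfy Assumption 1 with $n_i=1$. As is usual for dimension-free bounds, $d$ is large in terms of $G$, $m$ and $k$.

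**Theorem 6.** *There is an absolute constant $c_2>0$ such that the following hold for every connected $G$, every $k\ge1$ and every method making at most $k$ exchanges.*

(a) *Some instance with $m=1$ and all $A_i\neq0$ has*
$$\mathbb Ef(\hat x)-f^*\ge c_2LR^2\min\{1,\ \Phi(G)^2/k^2\}.$$

(b) *For each $2\le m\le b/2$, some instance with $m$ rows has*
$$\mathbb Ef(\hat x)-f^*\ge c_2LR^2\min\{1,\ b\operatorname{st}_m(G)^2/k^2\}.$$

*Proof sketch.* The objective hides chains of directions. A direction is revealed only after the previous one has been carried across many edges. Block smoothness permits a chain of length proportional to $\sqrt{|S|}$ on a node set $S$, and separated sets need separate exchanges. See Appendix B. ∎

The instances in (a) satisfy the full row rank assumption of [1]. Together, Theorems 4 and 6 determine the exchange complexity of every graph within $O(\log^{3/2}b)$ when $m$ is bounded.

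**Theorem 7.** *Let $G$ be the $n\times n$ grid with $n\ge8$, and let $k\ge b=n^2$. Suppose a method draws its $k$ edges independently and uniformly. Then some instance with constraint $\sum_ix_i=0$ has*
$$\mathbb Ef(\hat x)-f^*\ge c_3LR^2\min\{1,b^3/k^2\},$$
*where $c_3>0$ is absolute.*

Thus no better analysis or momentum rule lets uniform edge sampling match Theorem 4.

**Corollary 8.** *Let $\epsilon<c_2LR^2$. Let $K$ be the number of exchanges needed for expected accuracy $\epsilon$, in the worst case over $f$, the block dimensions, and matrices with $m$ rows.*

(a) *On a square grid whose side is a power of two, for $1\le m\le b/2$,*
$$\Omega(\sqrt m\,b\sqrt\varkappa)\le K\le O(\sqrt m\,b\log^{3/2}b\,\sqrt\varkappa).$$

(b) *On a ring, $K=\Theta(b^{3/2}\sqrt\varkappa)$ for every $m$.*

(c) *For $2\le m\le b^{1/4}$, some graph has $K=\Omega(m\,\Phi(G)\sqrt\varkappa)$. Hence the dependence on $m$ in Theorem 4 cannot be improved in general, apart from logarithms.*

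## 5 APPLICATIONS

**Constrained least squares.** Consider $\min\frac12\|Bx-c\|^2$ subject to $Ax=0$, with one scalar variable per node. For $m\ge2$, no block has full row rank. If the columns of $A$ are pairwise independent, there is no nonzero feasible pair step at all. Theorem 4 still applies, with $L_i=\|B_i\|^2$.

**Resource allocation with shared costs.** Suppose agents on a grid divide $d$ commodities subject to $\sum_ia_ix_i=\text{const}$, and the cost couples their allocations. After a translation this is the case $m=1$. Algorithm 1 needs $O(b\log^{3/2}b\,\sqrt\varkappa)$ exchanges, however unequal the coefficients $a_i$ are.

## 6 DISCUSSION AND FUTURE WORK

We obtained an accelerated rate for (1) that depends on the constraints only through their number, and that is nearly optimal on each graph for bounded $m$. The comparisons are worst-case over a Euclidean ball, so a Laplacian-norm bound may be better on a particular instance. Preprocessing is not counted. The lower bounds require large $d$ and do not cover methods that query unreachable points.

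Three questions remain open here: the $\log^{3/2}b$ gap, the exact dependence on $m$ for each individual graph, and the extension to a separable nonsmooth term.

# Appendix

## A Proof of Theorem 4

**Lemma 9.** *Every $u$ with $Au=0$ can be written as $u=\sum_Cu^C$ with $u^C\in W_C$ and*
$$\sum_C\frac{\|u^C\|_C^2}{|C|}\le6H\|u\|^2.$$

*Proof.* We use the convention $0/0=0$. For a cluster $C$, put
$$\nu=\sum_{i\in C}A_iu_i,\qquad B=\sum_iw_i^CA_iA_i^\top,\qquad s_C=\sum_{i\in C}\|u_i\|^2.$$
By (3), the columns of $\nu$ lie in the range of $B$. Let $\lambda=B^+\nu$ and $\rho_i^C=w_i^CA_i^\top\lambda$. Then $A\rho^C=\nu$.

The quantity $\mathcal E=\sum_i\|\rho_i^C\|^2/w_i^C$ equals $\langle\lambda,B\lambda\rangle=\langle\lambda,\nu\rangle$. Cauchy–Schwarz and (3) give
$$\mathcal E=\sum_{i\in C}\langle A_i^\top\lambda,u_i\rangle\le\Big(\sum_{i\in C}\|A_i^\top\lambda\|^2\Big)^{1/2}\sqrt{s_C}\le\sqrt{\mathcal E s_C}.$$
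Hence $\mathcal E\le s_C$.

For a leaf $C=\{i\}$, set $u^C=U_iu_i-\rho^C$. Its only nonzero block is the projection of $u_i$ onto $\ker A_i$. So $u^C\in W_C$ and $\|u^C\|_C^2\le s_C$.

For a cluster with children $C',C''$, set $u^C=\rho^{C'}+\rho^{C''}-\rho^C$, which lies in $W_C$. Let $\bar w=w^C+w^{C'}+w^{C''}$. Cauchy–Schwarz in each block gives
$$\sum_i\frac{\|u_i^C\|^2}{\bar w_i}\le s_{C'}+s_{C''}+s_C=2s_C.$$
Since $\sum_i\bar w_i\le3|C|$, we get $\|u^C\|_C^2\le6|C|s_C$.

The sum of the $u^C$ telescopes to $u-\rho^V$, and $\rho^V=0$ because $Au=0$. Finally, $\sum_Cs_C\le H\|u\|^2$. ∎

**Lemma 10.** *If the $C_t$ are drawn independently, without redrawing, then for $N\ge1$,*
$$\mathbb Ef(x^N)-f^*\le\frac{12HQ^2LR^2}{(N+1)^2}.$$

*Proof.* Apply Lemma 9 to $u=x^*-x^0$. Write $z^t=x^0+\sum_C\zeta_t^C$, where $\zeta_t^C\in W_C$ collects the increments made with cluster $C$. Define
$$P_t=\frac L2\sum_C\frac{\|\zeta_t^C-u^C\|_C^2}{p_C^2},\qquad\Delta_t=f(x^t)-f^*.$$
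Lemma 9 gives $P_0\le3HQ^2LR^2$.

Let $g=\nabla f(y^t)$ and suppose $C_t=C$. By (5) and Lemma 2,
$$P_{t+1}-P_t=-\frac{\langle g,\zeta_t^C-u^C\rangle}{\theta_tp_C}+\frac{\|v^t\|_C^2}{2L\theta_t^2},\qquad f(x^{t+1})\le f(y^t)-\frac{\|v^t\|_C^2}{2L}.$$
Averaging over $C$ gives
$$\mathbb E_t\big[P_{t+1}+\theta_t^{-2}\Delta_{t+1}\big]\le P_t+\theta_t^{-2}\big(f(y^t)-f^*+\theta_t\langle g,x^*-z^t\rangle\big).$$
Since $\theta_t(x^*-z^t)=\theta_tx^*+(1-\theta_t)x^t-y^t$, convexity bounds the last parenthesis by $(1-\theta_t)\Delta_t$.

Now $\theta_0=1$, and $(1-\theta_t)\theta_t^{-2}\le\theta_{t-1}^{-2}$ for $t\ge1$. Also $\Delta_t\ge0$ by feasibility. Telescoping yields $\frac{(N+1)^2}4\,\mathbb E\Delta_N\le P_0$. ∎

**Lemma 11.** *The greedy hierarchy has $J\le2+\log_4D$ stages. It satisfies*
$$H\le1+\log_2b+J,\qquad\sum_C\operatorname{diam}(C)\sqrt{|C|}\le880\,J\,\Phi(G).$$

*Proof.* By induction, each part of $\mathcal P_j$ lies within distance $r_j-1$ of its center. The centers of distinct leaders at stage $j$ are more than $3r_j$ apart. So the leaders, as sets, are more than $r_j$ apart.

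If stage $j\ge1$ is executed, then stage $j-1$ had two leaders, and $D>3r_j/4$. This inequality also holds for $j=0$. It gives the bound on $J$.

Let $X_j=\sum_{S\in\mathcal P_j}\sqrt{|S|}$, and let $Y_j$ be the same sum over leaders. Using (2) with $r=\min\{r_j,D\}$ gives $r_jY_j\le\frac43\Phi$.

A group with sizes $a_1\ge a_2\ge\cdots$ has a leader of size $a_1$, and $\sum_la_l\le\sqrt{a_1}\sum_l\sqrt{a_l}$. Take square roots and apply Cauchy–Schwarz over the groups. This gives $X_{j+1}\le\sqrt{X_jY_j}$, so
$$r_{j+1}X_{j+1}\le4\sqrt{\tfrac43\Phi\cdot r_jX_j}.$$
Since $r_0X_0=b\le\Phi$, induction gives $r_jX_j\le22\Phi$.

Next we bound the sum of $\sqrt{|C|}$ over the clusters created in one group.

- Sets of equal class have sizes $a,a'$ within a factor two, so $\sqrt a+\sqrt{a'}\ge\frac43\sqrt{a+a'}$. Merging them lowers the sum of square roots of sizes by at least $\frac13\sqrt{a+a'}$. These merges contribute at most $3\sum_l\sqrt{a_l}$.
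- The remaining sets have distinct classes. Absorbing one of size $a$ produces a set of size at most $4a$. These merges contribute at most $2\sum_l\sqrt{a_l}$.

Clusters created at stage $j$ have diameter at most $8r_j$. The stage therefore contributes at most $40r_jX_j\le880\Phi$.

For the height, suppose a node's part has class $c$ before a stage and class $c'$ after it. Equal-class merges raise its class by one each, say up to $c''$. The node then takes part in at most one merge when its set is absorbed, and at most one for each class in $(c'',c']$. This makes at most $c'-c+1$ new clusters. Summing over stages bounds $H$. ∎

*Proof of Theorem 4.* Step 1 enforces the budget. Since $\Lambda\le bQ$ and $k\ge2b$, we have $N\ge1$.

An independent sequence has expected cost $N\Lambda/Q\le k/2$, so it is accepted with probability at least $1/2$. The error is nonnegative, so conditioning on acceptance at most doubles its expectation. Lemma 10 and $N+1>kQ/(2\Lambda)$ give the first bound.

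Leaves have $\tau_C=1$, and other clusters have $\tau_C=O(m\operatorname{diam}C)$. Lemma 11 gives $\Lambda=O(m\Phi\log b)$ and $H=O(\log b)$, which proves the second bound. ∎

## B Proof of Theorem 6

Throughout, $n_i=1$, $x\in\mathbb R^{b\times d}$, $x^0=0$, and every column $A_i$ is nonzero. For $F\subseteq E$, let
$$\mathcal N_F=\Big\{w\in\mathbb R^b:\ \sum_{i\in I}A_iw_i=0\text{ for every component }I\text{ of }(V,F)\Big\}.$$
This space grows with $F$, and $\mathcal N_\emptyset=\{0\}$.

Consider a matrix $M$ with $b$ columns, each of norm at most one, and a vector $u\in\ker A$ with $\|u\|\le2$. Put
$$\Theta=\{\varphi:\ \|\varphi\|\le1,\ \langle\varphi,Mu\rangle\ge1\}.$$
Call $F$ **blocked** if some $\varphi\in\Theta$ is orthogonal to $M\mathcal N_F$. Call $(M,u)$ a **gate** if the empty set is blocked.

A gate divides a sequence of exchanges into **phases**. A phase is completed by the first exchange after which the set of edges used in that phase is not blocked. The next phase then starts with the empty set.

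**Lemma 12.** *Fix finitely many gates $(M_h,u_h)$ and a number $\ell>0$. Suppose a method makes at most $k$ exchanges. Suppose also that, whatever answers it receives, the expected number of completed phases, summed over the gates, is at most $k/\ell$. Put $\Gamma=\ell\sum_h\|u_h\|^{-1}$. Then some instance satisfying Assumption 1 has*
$$\mathbb Ef(\hat x)-f^*\ge2^{-11}LR^2\min\{1,\Gamma^2/k^2\}.$$

*Proof.* **The instance.** Set
$$\sigma=\max\{2,4k/\Gamma\},\qquad T_h=\lceil\sigma/\|u_h\|\rceil,\qquad T=\sum_hT_h,$$
$$\eta=\frac R{2\sigma\sqrt T},\qquad\mu=\frac\eta8,\qquad\beta=\sqrt b\,R+T\eta,\qquad\delta=\frac\eta{16\beta}.$$
Then $T_h\|u_h\|\le2\sigma$ and $T\ge4k/\ell$.

Take an integer $d_0\ge4Tmk/\delta^2$ and put $d=Td_0$. Split the columns of $x$ into groups $x^{h,t}\in\mathbb R^{b\times d_0}$, for $1\le t\le T_h$, and let $x^h=(x^{h,t})_t$. Choose independent, uniformly random standard basis vectors $\omega_{h,t}\in\mathbb R^{d_0}$.

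Let $\psi_h(\zeta)=\max_{\varphi\in\Theta_h}\langle\varphi,-\zeta\rangle$. This function is convex and 1-Lipschitz. It satisfies $\psi_h(0)=0$ and $\psi_h(aM_hu_h)\le-a$ for $a\ge0$. It is nonnegative on $M_h\mathcal N_F$ whenever $F$ is blocked.

For $\xi=(\xi_1,\dots,\xi_{T_h})$, define
$$\gamma_{h,t}(\xi)=(T_h+1-t)\eta+\psi_h(\xi_t\omega_{h,t}),\qquad \gamma_h(\xi)=\max\Big\{0,\ \|\xi\|-\beta,\ \max_t\gamma_{h,t}(\xi)\Big\}.$$
Let $\tilde\gamma_h(\xi)=\min_{\xi'}\{\gamma_h(\xi')+\|\xi-\xi'\|^2/(2\mu)\}$ be the Moreau envelope. Because $\gamma_h$ is convex, nonnegative and 1-Lipschitz, the envelope has these standard properties:

- it is convex and nonnegative, with $1/\mu$-Lipschitz gradient;
- $\gamma_h-\mu/2\le\tilde\gamma_h\le\gamma_h$;
- its value and gradient at $\xi$ are determined by $\gamma_h$ on the closed ball of radius $\mu$ about $\xi$.

Define
$$f(x)=L\mu\sum_h\tilde\gamma_h(M_hx^h).$$
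The summands use disjoint columns of $x$, and the columns of each $M_h$ have norm at most one. So $f$ is blockwise $L$-smooth.

The point $x^*$ with groups $T_h\eta\,u_h\omega_{h,t}^\top$ is feasible, and
$$\|x^*\|^2=\eta^2\sum_hT_h^3\|u_h\|^2\le4\sigma^2\eta^2T=R^2.$$
At this point every $\gamma_{h,t}$ is nonpositive and $\|\xi\|\le\sqrt bR\le\beta$. Hence $f(x^*)=0=f^*$.

**An auxiliary run.** Run the method against a modified oracle. While gate $h$ is in phase $t$, this oracle omits all pieces $\gamma_{h,t'}$ with $t'>t$ from $\gamma_h$.

Consider the matrices exchanged before phase $t$ of gate $h$ begins, or all exchanged matrices if it never begins. Let $\mathcal Y_{h,t}\subseteq\mathbb R^{d_0}$ be the span of their rows, restricted to column group $(h,t)$. This space has dimension at most $mk$. It is independent of $\omega_{h,t}$, which the oracle does not use before that phase.

The projection of $\omega_{h,t}$ onto $\mathcal Y_{h,t}$ therefore has expected squared norm at most $mk/d_0$. By Markov's inequality and a union bound, with probability at least $3/4$ all these projections have norm at most $\delta$. Call this event $\mathcal G$.

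**The two oracles agree on $\mathcal G$.** Let $x$ be reachable while gate $h$ is in phase $t\le T_h$. Let $F$ be the blocked set of edges used so far in that phase, and put $\xi=M_hx^h$. Write $\omega_{h,t}^\perp$ for the component of $\omega_{h,t}$ orthogonal to $\mathcal Y_{h,t}$.

Exchanges of the current phase sum to zero on each component $I$ of $(V,F)$. So the rows of $\sum_{i\in I}A_ix_i^{h,t}$ lie in $\mathcal Y_{h,t}$, which means $x^{h,t}\omega_{h,t}^\perp\in\mathcal N_F$. For $t'>t$, the same argument with single nodes gives $x^{h,t'}\omega_{h,t'}^\perp\in\mathcal N_\emptyset=\{0\}$. On $\mathcal G$ it follows that
$$\gamma_{h,t}(\xi)\ge(T_h+1-t)\eta-\delta\|\xi\|,\qquad\gamma_{h,t'}(\xi)\le(T_h-t)\eta+\delta\|\xi\|.$$

If $\|\xi\|\le4\beta$, then $\delta\|\xi\|\le\eta/4$. If $\|\xi\|>4\beta$, then $\|\xi\|-\beta\ge T\eta+\delta\|\xi\|$. In either case, some retained piece exceeds every omitted piece by at least $\eta/2>2\mu$, and
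$$\gamma_h(\xi)\ge(T_h-t+\tfrac34)\eta.\tag{6}$$
All pieces are 1-Lipschitz, so the omitted ones do not affect $\gamma_h$ within distance $\mu$ of $\xi$. For $t>T_h$ nothing is omitted. Thus on $\mathcal G$ every auxiliary answer is a true answer, and the two runs coincide.

**The error.** Let $\#_h$ be the number of phases of gate $h$ completed in the auxiliary run. On $\mathcal G$, inequality (6) with $t=\#_h+1$ gives
$$\tilde\gamma_h(M_h\hat x^h)\ge\tfrac\eta2(T_h-\#_h).$$
This also holds trivially when $\#_h\ge T_h$. Since $f\ge0$ everywhere,
$$\mathbb Ef(\hat x)\ge\frac{L\eta^2}{16}\Big(\frac34T-\frac k\ell\Big)\ge\frac{L\eta^2T}{32}=\frac{LR^2}{128\sigma^2}.$$
Some fixed choice of the $\omega_{h,t}$ attains at least this average. Substituting $\sigma$ finishes the proof. ∎

*Proof of Theorem 6(a).* Let $r$ and $S_1,S_2,\dots$ attain (2), with $S_1$ largest. Then
$$\Phi\le D\sqrt b+r\sum_{h\ge2}\sqrt{|S_h|}.\tag{7}$$
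We give one construction for each term.

*Separated sets.* Suppose there are at least two sets. Take all $A_i=1$ and $q=\lceil r/2\rceil$. For $0\le j<q$, let $B_{h,j}$ be the set of nodes within distance $j$ of $S_h$. Sets with different $h$ are disjoint. An edge leaves at most one $B_{h,j}$ for each $h$, and it does so for at most two values of $h$.

For $h\ge2$, let $M_h$ have rows $q^{-1/2}\mathbf 1_{B_{h,j}}^\top$, and put
$$u_h=\sqrt2\,\big(\mathbf 1_{S_h}/|S_h|-\mathbf 1_{S_1}/|S_1|\big).$$
Then $\|u_h\|\le2/\sqrt{|S_h|}$, and every entry of $M_hu_h$ is $\sqrt{2/q}$.

If no edge of $F$ leaves $B_{h,j}$, then row $j$ vanishes on $\mathcal N_F$. If this holds for at least $q/2$ rows, their normalized indicator shows that $F$ is blocked. So a completed phase of gate $h$ contains more than $r/4$ edges leaving the sets $B_{h,j}$. At most $8k/r$ phases are completed in total. Lemma 12 applies with
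$$\Gamma\ge\frac r{16}\sum_{h\ge2}\sqrt{|S_h|}.$$

*The diameter.* Every node is at distance at least $D/2$ from one of the two ends of a diameter. So for one end $o$, the set $Z$ of nodes at distance at least $D/2$ from $o$ has $|Z|\ge b/2$. Put $Y=V\setminus(Z\cup\{o\})$.

Take $A_i=1$ on $Z$, $A_i=b^{-1/2}$ on $Y$, and $A_o=-b$. Define
$$Mw=\Big(\sum_{i\in Z}w_i,\ (w_i)_{i\in Y}\Big),\qquad u=\sqrt2\,\big(\mathbf 1_Z/|Z|+e_o/b\big).$$
Then $Au=0$, $Mu=(\sqrt2,0)$ and $\|u\|^2\le5/b$.

If $|F|<D/2$, the component $I$ of $o$ misses $Z$. Summing the constraints of the other components shows that $(1,b^{-1/2}\mathbf 1_{Y\setminus I})/\sqrt2$ is orthogonal to $M\mathcal N_F$. This vector lies in $\Theta$, so $F$ is blocked. Lemma 12 applies with $\ell=D/2$ and $\Gamma\ge D\sqrt b/5$.

By (7), one of the two constructions has $\Gamma\ge\Phi/21$. ∎

*Proof of Theorem 6(b).* Let $O=\{o_1,\dots,o_m\}$ attain $\operatorname{st}_m(G)$, and put $Z=V\setminus O$. Use the $m$ constraints
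$$\sum_{i\in Z}w_i-b\,w_{o_1}=0,\qquad w_{o_l}-w_{o_1}=0\quad(2\le l\le m).$$
Let $M=\mathbf 1_Z^\top$ and $u=\mathbf 1_Z/|Z|+\mathbf 1_O/b$. Then $Au=0$, $Mu=1$ and $\|u\|\le2/\sqrt b$.

If $|F|<\operatorname{st}_m(G)$, the component of $o_1$ misses some $o_l$. For $w\in\mathcal N_F$, constraint $l$ on that component forces $w_{o_1}=0$. The first constraint, summed over components, then gives $Mw=0$. So $F$ is blocked. Apply Lemma 12 with $\ell=\operatorname{st}_m(G)$. ∎

## C Proof of Theorem 7

Take all $A_i=1$. For a node $i$ in column $c\in\{1,\dots,n\}$, put $a_i=(c-(n+1)/2)/n$. Then $\sum_ia_i=0$, $|a_i|\le1/2$, and $\|a\|^2=(b-1)/12\ge b/16\ge4$. Define
$$Mw=(a^\top w,\ w)/\sqrt2,\qquad u=4a/\|a\|^2.$$
The columns of $M$ have norm at most one, and $\|u\|\le16/\sqrt b\le2$.

Let $\Pi_F$ be the orthogonal projection onto $\mathcal N_F$, and put $\varphi=(1,-\Pi_Fa)/\sqrt2$. Then $\langle\varphi,Mw\rangle=\frac12(a-\Pi_Fa)^\top w$, which vanishes on $\mathcal N_F$. If $\|\Pi_Fa\|\le1$, then $\|\varphi\|\le1$ and
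$$\langle\varphi,Mu\rangle=2\big(1-\|\Pi_Fa\|^2/\|a\|^2\big)\ge1.$$
So $F$ is blocked whenever $\|\Pi_Fa\|\le1$.

Let $F$ consist of $q=\lfloor|E|/32\rfloor$ independent uniform edges. The projection $\Pi_F$ subtracts the mean on each component. Hence $\|\Pi_Fa\|^2$ is at most the sum of $(a_i-a_{i'})^2$ over pairs connected in $F$.

There are at most $b4^j$ paths with $j$ edges. Each lies in $F$ with probability at most $32^{-j}$, and the values of $a$ at its ends differ by at most $j/n$. Therefore
$$\mathbb E\|\Pi_Fa\|^2\le\sum_{j\ge1}j^28^{-j}=\frac{72}{343}<\frac14.$$
By Markov's inequality, a phase is longer than $q$ with probability at least $3/4$.

Extend the edge sequence indefinitely. The phase lengths are then independent and identically distributed. Let $\#$ be the number of phases completed by time $k$. Among the first $\#+1$ phases, at most $k/(q+1)+1$ are longer than $q$. Wald's identity gives
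$$\tfrac34\,\mathbb E[\#+1]\le k/(q+1)+1.$$
Since $b/32\le q+1\le k$, this implies $\mathbb E\#\le64k/b$. Lemma 12 applies with $\Gamma\ge b^{3/2}/1024$. ∎

## D Proofs of Proposition 5 and Corollary 8

*Proof of Proposition 5.* For the lower bounds in (a), use all singletons with $r=1$, and the single set $V$ with $r=D$.

Now take an admissible family of $s$ sets. Its value is at most $r\sqrt{sb}$. Open balls of radius $r/2$ about one node from each set are disjoint. Each has at least $r/2$ nodes, because every node has eccentricity at least $D/2$. So $s\le2b/r$, which proves (a). Under the hypothesis of (b) we have $s\le b/(\alpha r^2)$, which proves (b).

For (c), every $\phi\in\mathbb R^b$ with mean $\bar\phi$ satisfies
$$\lambda_p\|\phi-\bar\phi\mathbf 1\|^2\le\sum_{\{i,j\}\in E}p_{ij}(\phi_i-\phi_j)^2.$$
Taking $\phi$ to be the distance from an end of a diameter gives $\lambda_pD^2/2\le1$.

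Next, in the notation of Appendix B, take $\phi=\sum_j\mathbf 1_{B_{h,j}}$ for $h\ge2$. This vector equals $q$ on $S_h$ and zero on $S_1$, so the left side is at least $\lambda_pq^2|S_h|/2$. The right sides sum over $h$ to at most 2. Hence $\sum_{h\ge2}|S_h|\le16/(\lambda_pr^2)$. Cauchy–Schwarz and (7) give $\Phi\le(\sqrt2+4)\sqrt{b/\lambda_p}$. ∎

*Proof of Corollary 8.* (a) Build a hierarchy by repeatedly halving rectangles along a longer side. Then $H=1+\log_2b$, and all side ratios are at most two.

In a rectangle $C$, put $s=\lceil\sqrt{|C|/|S_C|}\rceil$. Take one column and every $s$-th row, starting with the first. Join each node of $S_C$ vertically to a chosen row. This connected subgraph has
$$O\big(\sqrt{|C|}+|C|/s+|S_C|s\big)=O\big(\sqrt{m|C|}\big)$$
nodes, and we use a spanning tree of it. Thus $\Lambda=O(\sqrt m\,bH)$, and Theorem 4 gives the upper bound.

For $m=1$, the lower bound follows from Theorem 6(a) and $\Phi\ge b$. For $m\ge2$, choose $m$ nodes of a sublattice with spacing $\Omega(\sqrt{b/m})$. A tour around a tree containing them uses each edge twice and has length $\Omega(m\sqrt{b/m})$. So $\operatorname{st}_m(G)=\Omega(\sqrt{mb})$, and Theorem 6(b) applies.

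(b) Proposition 5(a) gives $\Phi=\Theta(b^{3/2})$. The lower bound is Theorem 6(a), with zero rows added to $A$. For the upper bound, Lemma 2 with uniform $\pi$ shows that $f$ is $bL$-smooth. Accelerated projected gradient descent therefore needs $O(\sqrt{b\varkappa})$ steps, each costing $b-1$ exchanges on a spanning tree.

(c) Attach $m$ paths of length $\lfloor\sqrt b\rfloor$ to the center of a star, with $b$ nodes in total. Then $D\le2\sqrt b$ and $\operatorname{st}_m(G)\ge m\lfloor\sqrt b\rfloor$.

In (2), families with $r\le2$ have value at most $2b$. For $r\ge3$, at most one set meets the star, and it contributes at most $2b$. The other sets lie in the paths. They number at most $3m\sqrt b/r$ and have total size at most $m\sqrt b$. They therefore contribute at most $m\sqrt{3br}=O(b)$. Hence $\Phi=O(b)$, while Theorem 6(b) gives $K=\Omega(mb\sqrt\varkappa)$. ∎
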